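# A Berry–Esseen theorem, sharp up to logarithms, for bounded empirical losses under arbitrary resampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resampling design estimates the mean error of a learning procedure by averaging its loss over prescribed pairs of a learning set and a test observation. The *load* $\vartheta$ of the design is the largest fraction of these pairs in which one observation occurs. For $n$ independent observations and a loss bounded by one, we show that the standardized estimator is within $C\vartheta(\log n)^{5/2}/\sigma$ of the normal law in Kolmogorov distance, where $\sigma$ is its standard deviation and $C$ is an absolute constant. No stability, symmetry or non-degeneracy is assumed.

For balanced designs with learning sets of size $g$, the load is $(g+1)/n$. Normality therefore holds as soon as $\sigma\gg(g/n)(\log n)^{5/2}$. Conversely, for every sequence of balanced designs with $g=o(n)$, no condition $\sigma\ge cg/n$ with constant $c$ is sufficient.

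We also obtain a tail bound with the true variance, and a confidence interval that is asymptotically valid uniformly over all distributions, all losses bounded by one and all designs with $n\ge 2g+2$. The normal approximation and the tail bound hold for arbitrary sums of bounded functions of independent variables.

2020 *Mathematics Subject Classification.* 60F05, 62G09, 62G20.

*Key words and phrases.* Incomplete U-statistic, resampling design, Berry–Esseen theorem, read-$k$ family.

## 1. Introduction

The subject of this paper is the distribution of error estimators obtained from resampling designs. Fuchs and Krautenbacher [8] treat such an estimator as an incomplete U-statistic with a non-symmetric kernel. They prove a Central Limit Theorem under conditions on the intersection numbers of the design, and they ask which conditions are necessary and which ones yield a Berry–Esseen theorem.

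Their proof compares the design with the leave-$p$-out estimator. It needs a fixed learning set size $g$ and a non-degenerate kernel. Both are serious restrictions. Learning sets grow with the sample, and the kernel may be degenerate, or nearly so, when two similar procedures are compared.

We show that for bounded losses one feature of the design suffices. Let $\vartheta$ be the largest fraction of the elementary losses that involve a given observation, and let $\sigma$ be the standard deviation of the estimator $\widehat\Theta$ of the mean error $\Theta$. If the loss is bounded by one, then

$$\sup_z\Big|\mathbb P\Big(\frac{\widehat\Theta-\Theta}{\sigma}\le z\Big)-\Phi(z)\Big|\le C\,\frac{\vartheta}{\sigma}\,(\log n)^{5/2}.\tag{1}$$

Changing one observation can move the estimator by an amount of order $\vartheta$. Thus, up to logarithms, the estimator is normal whenever its fluctuations exceed the possible effect of a single observation. The factor $\vartheta/\sigma$ cannot be improved in general, and the threshold $\sigma\asymp\vartheta$ is attained by every sequence of balanced designs with $g=o(n)$.

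Let us compare this with earlier work. Randomly drawn designs can be handled through the independence of the draws; see Janson [13] and Chen and Kato [6]. For fixed designs, the usual tool is the dependency graph of the summands [5, 12, 14], whose degree can be $g$ times the replication number $r$. In this way, Miglioli and Awan [19] obtain normality for equireplicate designs and symmetric kernels of order $g$ when $g^5r^3=o(n)$. They need only a bounded standardized fourth moment. For bounded kernels with variance bounded away from zero, our condition is $gr(\log n)^5=o(n)$, and normality can fail when $gr\asymp n$.

The closest bound known to us comes from complex analysis. For an average of $|\mathscr T|$ terms with values in $\{0,1\}$, one can combine the zero-free disc of Barvinok [2, Theorem 1.1] with Michelen and Sahasrabudhe [18, Theorem 1.2]. This gives an error of order $\sqrt g\,(\vartheta/\sigma)\log|\mathscr T|$. Barvinok shows that the radius of his disc is optimal in general. Inequality (1) removes the factor $\sqrt g$ at the price of further logarithms.

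Tail bounds that are free of $g$ follow from the inequality of Finner [7]; see Gavinsky, Lovett, Saks and Srinivasan [10]. They use a variance proxy, of order $\vartheta$ in the worst case, which can be far larger than $\sigma^2$. Other exponential bounds for fixed designs are due to Maurer [17] and Ke [15]. Our tail bound has the true variance and the Gaussian constant in its leading term.

The main difficulty is the range $\vartheta^2\ll\sigma^2\ll\vartheta$. There the elementary losses may be nearly uncorrelated, or may cancel through the negative covariances observed in [8]. Every error term must be bounded by the variance that actually remains. We reveal the data gradually and apportion the remaining Fourier mass of the estimator among its summands. With suitable weights, the summands containing a given observation are unlikely ever to hold much mass, and each unit of mass is reassigned only logarithmically often. An entropy estimate then shows that the quadratic variation is concentrated. We state the classical ingredients where they are used.

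The results have limits. The loss must be bounded, and we do not know whether the logarithm in (1) is needed. Since $\sigma^2\le\vartheta$ and $\vartheta\ge(g+1)/n$, the bound is informative only for $g=o(n/\log^5n)$. Ordinary cross-validation needs assumptions on the procedure, such as the stability conditions of [1, 3] or the ensemble structure of Example 1.

Section 2 fixes the set-up, and Section 3 analyses the conditional variance. Section 4 contains the general Berry–Esseen theorem and the tail bound (Theorem 2). Section 5 applies them to designs and constructs a test (Theorem 3). Section 6 shows sharpness.

## 2. The set-up

Throughout, $n\ge2$, and $C$ denotes absolute constants that may change from line to line. For a random variable $W$ of positive variance, $\Delta(W)$ is the Kolmogorov distance between its standardization and $\mathscr N(0,1)$.

**2.1. The loss estimator.** Let $Z_1,\dots,Z_n$ be independent with common law $P$. Let $S$ be a tuple of $g\ge1$ distinct indices and $a\notin S$. We write $\Gamma(S;a)$ for the loss at $Z_a$ of a procedure fitted on the observations in $S$, or for the difference of two such losses. We assume only that $\Gamma$ is a measurable function of these $g+1$ observations and that $|\Gamma|\le1$.

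A *design* $\mathscr T$ is a finite non-random family of pairs $(S;a)$. Put

$$\Theta=\mathbb E\Gamma,\qquad \widehat\Theta=\frac1{|\mathscr T|}\sum_{(S;a)\in\mathscr T}\Gamma(S;a),\qquad \sigma^2=\mathbb V(\widehat\Theta).$$

Averaging $\widehat\Theta$ over all relabellings of the sample gives the leave-$p$-out estimator $\widehat\Theta_{\star,n}$, so that $\sigma^2\ge\mathbb V(\widehat\Theta_{\star,n})$. Let $\sigma_1^2$ be the variance of the conditional mean of the symmetrized kernel given one observation. The variance formula of Hoeffding [11] gives, for any sample size $n'\ge g+1$,

$$0\le\mathbb V(\widehat\Theta_{\star,n'})-\frac{(g+1)^2\sigma_1^2}{n'}\le\Big(\frac{g+1}{n'}\Big)^2.\tag{2}$$

Indeed, the component of order $d$ of the symmetrized kernel's variance is multiplied by $\binom{g+1}d/\binom{n'}d\le((g+1)/n')^d$.

**2.2. The load.**

**Definition 1.** Let $Z_1,\dots,Z_n$ be independent, with arbitrary laws. A *local sum* is a finite sum $W=\sum_Aw_Af_A$, where $w_A>0$, $|f_A|\le1$, and $f_A$ is a measurable function of $(Z_i)_{i\in I_A}$. Its *load* is

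$$\max_i\sum_{A:\,i\in I_A}w_A .$$

The sets $I_A$ may have any size. With unit weights, load at most $k$ means that the $f_A$ form a read-$k$ family [10].

The estimator $\widehat\Theta$ is a local sum, and we call its load $\vartheta$ the load of the design. Counting incidences gives $\vartheta\ge(g+1)/n$. We call the design *balanced* if equality holds, that is, if all observations occur in equally many pairs.

As in [8], a design is *test-complete* if each of its $K$ learning sets is paired with all remaining observations. It is *equireplicate* if each observation lies in the same number of learning sets. A design with both properties is balanced.

**2.3. Two classical inequalities.** Finner's inequality [7] states the following. If $F_A\ge0$ depends only on $(Z_i)_{i\in I_A}$, and $\sum_{A:i\in I_A}w_A\le1$ for all $i$, then

$$\mathbb E\prod_AF_A^{w_A}\le\prod_A(\mathbb EF_A)^{w_A}.\tag{3}$$

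The second is the energy inequality for increasing processes; see [9]. We write $\mathbb E_t$ for conditional expectation at time $t$ of a finite filtration.

**Lemma 1.** *Let $c_y\ge0$ be measurable at time $y-1$, and suppose that $\mathbb E_t\sum_{y>t}c_y\le\kappa$ for all $t$. Then $X=\sum_yc_y$ satisfies*

$$\mathbb EX^j\le j!\,\kappa^{j-1}\mathbb EX\quad(j\ge1),\qquad \mathbb Ee^{X/(2\kappa)}\le1+\mathbb EX/\kappa\le2.$$

*Proof.* We have $X^j\le j!\sum_{y_1\le\dots\le y_j}c_{y_1}\cdots c_{y_j}$. Condition at time $y_{j-1}-1$, sum over $y_j$, and repeat. The exponential bound follows by summing the series. □

**2.4. Reduction to fair signs.** We shall prove our inequalities when each $Z_i$ is a finite block of independent fair signs. This is enough. By martingale convergence, the $f_A$ are $L^2$-limits of their conditional expectations given finite partitions of the coordinate spaces. The probabilities of the cells can then be approximated by dyadic rationals and realized by fair signs. Neither step changes $n$, the weights, the sets $I_A$ or the bound $|f_A|\le1$. The law, mean and variance of $W$ converge, so the inequalities of Theorem 2 pass to the limit.

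Let $b_1,\dots,b_N$ be all the signs. We identify an index $A$ with the set of positions in the blocks belonging to $I_A$; different indices may give the same set. The family $\{A:y\in A\}$ depends only on the block containing $y$. No estimate will depend on $N$.

## 3. The conditional variance and its decomposition

**3.1. Restricted Fourier coefficients.** Let $\mathbb E_t$ denote conditioning on $b_1,\dots,b_t$. For a function $f$ and $T\subset\{t+1,\dots,N\}$, put

$$\hat f_t(T)=\mathbb E_t\Big[f\prod_{x\in T}b_x\Big],\qquad \xi_x(f)=\hat f_{x-1}(\{x\}).$$

Then $\mathbb E_xf-\mathbb E_{x-1}f=b_x\xi_x(f)$. Parseval's identity for restrictions [20, Section 3.3] gives, for $t<y$ and $T'\subset\{y,\dots,N\}$,

$$\mathbb E_t\,\hat f_{y-1}(T')^2=\sum_{U:\ U\cap\{y,\dots,N\}=T'}\hat f_t(U)^2,\qquad\text{in particular}\qquad \mathbb E_t\,\xi_y(f)^2=\sum_{U:\ \max U=y}\hat f_t(U)^2.\tag{4}$$

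Here $U$ ranges over subsets of $\{t+1,\dots,N\}$.

**Notational Convention 1.** *At step $y$, an unspecified sum $\sum_T$ runs over the non-empty sets $T\subset\{y+1,\dots,N\}$, and*

$$f^0(T)=\hat f_{y-1}(T),\qquad f^1(T)=\hat f_{y-1}(T\cup\{y\}).$$

*Thus $\hat f_y(T)=f^0(T)+b_yf^1(T)$.*

Let $W$ be a local sum with load at most $\vartheta$ and variance $\sigma^2$, and write $\xi_y=\xi_y(W)$. Then $|\xi_y|\le\vartheta$. Also $\xi_y^2\le\vartheta\sum_Aw_A\xi_y(f_A)^2$, whence $\sigma^2\le\vartheta\sum_Aw_A$.

Let $Q_t=\mathbb E_t\sum_{y>t}\xi_y^2$ be the conditional variance of $W$ at time $t$. It is the sum of $\hat W_t(U)^2$ over non-empty $U$, and therefore

$$Q_y=Q_{y-1}-\xi_y^2+b_y\zeta_y,\qquad \zeta_y=2\sum_TW^0(T)W^1(T).\tag{5}$$

Our aim is to bound $\sum_y\mathbb E\zeta_y^2$, which is the variance of the quadratic variation $V=\sum_y\xi_y^2$.

**3.2. The weights.** Until Section 3.6, we normalize as follows. Discard the terms with empty $A$, and scale $W$ so that its load is at most $1/2$. Then add a dummy term with $A=\{1,\dots,N\}$, $w_A=1/2$ and $f_A=0$. Now

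$$\sum_{A\ni y}w_A\le1\ \text{ for all }y,\qquad\sum_Aw_A\le n,\qquad Q_t\le n^2.$$

Put $\ell=\log(4n)$ and $\nu_B(A)=\sum_{x\in A}\mathbb E\,\xi_x(f_B)^2$. Since $\mathbb V(f_B)\le1$, we have $\nu_B(A)\le1$ and $\sum_Aw_A\nu_B(A)\le1$.

A term may overlap very many others, and it must then receive a reduced weight. We find the reduction by the iteration of Rubio de Francia [21].

**Lemma 2.** *There are numbers $1\le L_A\le2n$ such that $\sum_Bw_BL_B\nu_B(A)\le2L_A$ for all $A$.*

*Proof.* Define $(\mathsf JL)_A=\sum_Bw_BL_B\nu_B(A)$. For $L\ge0$, we have $\sum_Aw_A(\mathsf JL)_A\le\sum_Aw_AL_A$. Hence $L=\sum_{j\ge0}2^{-j}\mathsf J^j\mathbf 1$ converges, and $\sum_Aw_AL_A\le2n$. The identity $L=\mathbf 1+\mathsf JL/2$ gives $\mathsf JL\le2L$ and $1\le L_A\le1+n$. □

**Definition 2.** Put $a_A=w_A/L_A$. For a non-empty set $T$ of positions and any position $y$, let

$$\lambda(T)=\sum_{A\supset T}a_A,\qquad \pi_A(T)=\frac{a_A\mathbf 1\{T\subset A\}}{\lambda(T)},\qquad p_y(T)=\sum_{A\ni y}\pi_A(T)=\frac{\lambda(T\cup\{y\})}{\lambda(T)}.$$

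The *mass* of the term $A$ at time $t$ is

$$m_t(A)=\sum_{\emptyset\ne U\subset\{t+1,\dots,N\}}\pi_A(U)\,\hat W_t(U)^2.$$

The dummy term ensures that $1/(4n)\le\lambda(T)\le1$. The masses are non-negative and add up to $Q_t$. We split $\zeta_y=\zeta_y'+\zeta_y''$, where

$$\zeta'_y=2\sum_Tp_y(T)\,W^0(T)W^1(T),\qquad \zeta''_y=2\sum_T(1-p_y(T))\,W^0(T)W^1(T).$$

**3.3. The reassigned part.** When $b_y$ is revealed, the mass on $T\cup\{y\}$ moves to $T$, and the fraction $1-p_y(T)$ of it is assigned to new terms. The next lemma bounds the total amount reassigned.

**Lemma 3.** *For every function $f$ and every $t$,*

$$\mathbb E_t\sum_{y>t}\sum_T(1-p_y(T))\,f^1(T)^2\le\ell\;\mathbb E_t(f-\mathbb E_tf)^2.$$

*Proof.* Expand the left side by (4). Let $U=\{y_1<\dots<y_d\}$ and $U_j=\{y_j,\dots,y_d\}$. The coefficient of $\hat f_t(U)^2$ is

$$\sum_{j<d}\Big(1-\frac{\lambda(U_j)}{\lambda(U_{j+1})}\Big)\le\sum_{j<d}\log\frac{\lambda(U_{j+1})}{\lambda(U_j)}=\log\frac{\lambda(U_d)}{\lambda(U_1)}\le\ell.\qquad\square$$

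**Lemma 4.** $\sum_y\mathbb E(\zeta''_y)^2\le C\ell^2(\sigma^2+1)$.

*Proof.* We have $W^1(T)=\sum_{A\ni y}w_Af_A^1(T)$, and $f_A^1(T)=0$ unless $T\subset A$. Two applications of the Cauchy–Schwarz inequality give

$$(\zeta''_y)^2\le4\sum_{A\ni y}w_A\,c_y(A)\sum_{T\subset A}W^0(T)^2,\qquad c_y(A):=\sum_T(1-p_y(T))f_A^1(T)^2.$$

Put $V_A=\sum_{x\in A}\xi_x^2$ and $X_A=\sum_yc_y(A)$. If $T\subset A$, then $\max T\in A$. So (4) gives $\sum_{T\subset A}W^0(T)^2\le\mathbb E_{y-1}V_A$. Since $c_y(A)$ is known at time $y-1$,

$$\sum_y\mathbb E(\zeta''_y)^2\le4\sum_Aw_A\,\mathbb E[V_AX_A].$$

By Lemma 3, Lemma 1 applies to $X_A$ with $\kappa=\ell$. It also applies to $V\ge V_A$ with $\kappa=n^2$. For $u=24\ell^2$, Hölder's inequality yields

$$\mathbb E[V_AX_A\mathbf 1\{X_A>u\}]\le\|V\|_2\,\|X_A\|_4\,\mathbb P(X_A>u)^{1/4}\le Cn^2\ell\,e^{-u/(8\ell)}\le C\ell/n.$$

Hence $\mathbb E[V_AX_A]\le24\ell^2\,\mathbb EV_A+C\ell/n$. Finally, $\sum_Aw_A\mathbb EV_A\le\sigma^2$ and $\sum_Aw_A\le n$. □

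**3.4. The mass near one observation.** Let $H=\max_{t,y}\sum_{A\ni y}m_t(A)$.

**Lemma 5.** *For all $u>0$, we have $\mathbb P(H>u)\le e^2n\,e^{-u/4}$.*

*Proof.* Fix $y$. For non-empty $U$, put $k_B(U)=\min\{1,L_B\lambda(U\cup\{y\})\}$. Then

$$\sum_{B\supset U}\frac{w_B}{k_B(U)}\le\sum_{B\supset U}w_B+\frac{\lambda(U)}{\lambda(U\cup\{y\})}\le\frac2{p_y(U)}.$$

Only terms $B\supset U$ contribute to $\hat W_t(U)$. The Cauchy–Schwarz inequality therefore gives

$$p_y(U)\,\hat W_t(U)^2\le2\sum_Bw_B\,k_B(U)\,\widehat{(f_B)}_t(U)^2.$$

Now use $k_B(U)\le k_B(\{\max U\})$, sum over $U$, and apply (4). We obtain

$$\sum_{A\ni y}m_t(A)\le2\,\mathbb E_tG,\qquad G=\sum_Bw_BG_B,\qquad G_B=\sum_xk_B(\{x\})\,\xi_x(f_B)^2.\tag{6}$$

The bound $k_B(\{x\})\le L_B\lambda(\{x,y\})$ and Lemma 2 show that

$$\mathbb EG\le\sum_{A\ni y}a_A\sum_Bw_BL_B\nu_B(A)\le2\sum_{A\ni y}w_A\le2.$$

The bound $k_B\le1$ shows that Lemma 1 applies to $G_B$ with $\kappa=1$. Moreover, $G_B$ depends only on the signs in $B$. By (3),

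$$\mathbb Ee^{G/2}\le\prod_B(1+\mathbb EG_B)^{w_B}\le e^{\mathbb EG}\le e^2.$$

Doob's inequality for the submartingale $\exp(\mathbb E_tG/2)$ gives $\mathbb P(\max_t2\,\mathbb E_tG>u)\le e^2e^{-u/4}$. The left side of (6) depends on $y$ only through its block. A union bound over the $n$ blocks completes the proof. □

**3.5. The remaining part.** Write $m_y(A)=\mu_y(A)+b_y\delta_y(A)$, where

$$\mu_y(A)=\sum_T\pi_A(T)\big(W^0(T)^2+W^1(T)^2\big),\qquad\delta_y(A)=2\sum_T\pi_A(T)W^0(T)W^1(T).$$

Both are known at time $y-1$, and $\zeta'_y=\sum_{A\ni y}\delta_y(A)$. Put

$$e_y=\sum_A\frac{\delta_y(A)^2}{\mu_y(A)+w_A}.$$

**Lemma 6.** *For all $t$, we have $\mathbb E_t\sum_{y>t}e_y\le12\,\ell^2Q_t$.*

*Proof.* Consider the non-negative function $h_A(m)=(m+w_A)\log(1+m/w_A)-m$. All the numbers $m_t(A)$ and $\mu_y(A)$ lie in $[0,4n^3w_A]$. On this interval, $0\le h_A'\le3\ell$, and $h_A''(m)=1/(m+w_A)$ is convex. Hence

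$$\mathbb E_{y-1}h_A(m_y(A))\ge h_A(\mu_y(A))+\frac{\delta_y(A)^2}{2(\mu_y(A)+w_A)}$$

and

$$h_A(\mu_y(A))\ge h_A(m_{y-1}(A))-3\ell\,\big(m_{y-1}(A)-\mu_y(A)\big)_+ .$$

From the definitions,

$$m_{y-1}(A)-\mu_y(A)=\pi_A(\{y\})\,\xi_y^2+\sum_T\big(\pi_A(T\cup\{y\})-\pi_A(T)\big)W^1(T)^2.$$

The difference $\pi_A(T\cup\{y\})-\pi_A(T)$ is non-negative for $A\ni y$ and non-positive otherwise. Its positive parts thus add up to $1-p_y(T)$. Summing over $A$, we find

$$\frac{e_y}2\le\sum_A\big(\mathbb E_{y-1}h_A(m_y(A))-h_A(m_{y-1}(A))\big)+3\ell\Big(\xi_y^2+\sum_T(1-p_y(T))W^1(T)^2\Big).$$

Sum over $y>t$ and apply $\mathbb E_t$. The first part telescopes to a non-positive number, because $m_N(A)=0$. By Lemma 3, the second part is at most $3\ell(1+\ell)Q_t\le6\ell^2Q_t$. □

**Lemma 7.** $\sum_y\mathbb E(\zeta'_y)^2\le C\ell^3(\sigma^2+1)$.

*Proof.* Since $p_y(T)\le1=p_y(T\cup\{y\})$, we have

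$$\sum_{A\ni y}\mu_y(A)\le\sum_{A\ni y}m_{y-1}(A)\le H.$$

The Cauchy–Schwarz inequality then gives $(\zeta'_y)^2\le(1+H)e_y$.

Let $X=\sum_ye_y$. By Lemmas 6 and 1, $\mathbb EX\le12\ell^2\sigma^2$ and $\|X\|_2\le C\ell^2n^2$. For $u=32\ell$, Lemma 5 gives $\mathbb E[(1+H)^2\mathbf 1\{H>u\}]\le C\ell^2n^{-7}$. Therefore

$$\mathbb E[(1+H)X]\le(1+u)\,\mathbb EX+C\ell\,n^{-7/2}\|X\|_2\le C\ell^3(\sigma^2+1).\qquad\square$$

**3.6. Concentration of the quadratic variation.** We now drop the normalization.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $W$ be a local sum of $n$ blocks of fair signs with load at most $\vartheta$, and put $\beta=C_0\vartheta(\log n)^{3/2}$. Then, for every $t$,*

$$\mathbb E_t\sum_{y>t}\zeta_y^2\le\beta^2(Q_t+\beta^2).\tag{7}$$

*Proof.* For $t=0$, apply Lemmas 4 and 7 to $W/(2\vartheta)$. For general $t$, fix $b_1,\dots,b_t$. The restricted function is a local sum of at most $n$ blocks, with load at most $\vartheta$ and variance $Q_t$. Apply the case $t=0$ to it. □

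## 4. A general Berry–Esseen theorem

**Theorem 2.** *Let $W$ be a local sum of $n\ge2$ independent variables, with load at most $\vartheta$ and variance $\sigma^2>0$. Then*

$$\Delta(W)\le C\,\frac\vartheta\sigma\,(\log n)^{5/2},\tag{8}$$

*and, for every $u\ge1$,*

$$\mathbb P\Big(|W-\mathbb EW|>\sqrt{2u}\,\big(\sigma+Cu\,\vartheta(\log n)^{3/2}\big)\Big)\le3e^{-u}.\tag{9}$$

In particular, a read-$k$ sum of functions bounded by one is within $Ck(\log n)^{5/2}/\sigma$ of normality, however many summands there are and however many variables each of them uses.

To prove (8), we smooth by a small Gaussian and bound the error partly by $\Delta(W)$ itself, following Bolthausen [4]. Here the variance parameter is the random quantity $Q_t$.

*Proof.* By Section 2.4, we may work with fair signs. Put $M_t=\mathbb E_tW-\mathbb EW$ and $\Delta=\Delta(W)$.

*Step 1: one increment.* Let $\varepsilon=C_1\beta$, where $C_1\ge10$ will be chosen later. The constants in Steps 1 and 2 do not depend on $C_1$. Fix $z$, and put

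$$F(x,v)=\Phi\Big(\frac{z-x}{\sqrt v}\Big),\qquad R(x,v)=\big(v+(z-x)^2\big)^{1/2}.$$

Then $\partial_vF=\frac12\partial_x^2F$. The decay of the normal density gives

$$|\partial_x^i\partial_v^jF|\le C\,v^{(3-i-2j)/2}R^{-3},\qquad1\le i+j\le3.$$

Let $v_t=Q_t+\varepsilon^2$ and $R_t=R(M_t,v_t)$. By (5), the pair $(M,v)$ moves at step $y$ by $(b_y\xi_y,\;b_y\zeta_y-\xi_y^2)$. Here $|\xi_y|\le\beta\le\sqrt{v_{y-1}}/10$, and (7) gives $|\zeta_y|\le v_{y-1}/10$. So $v$ and $R$ change by bounded factors along this step.

Expand $F$ to second order and average over $b_y$. The terms $-\xi_y^2\partial_vF$ and $\frac12\xi_y^2\partial_x^2F$ cancel. The other terms, together with the third-order remainder, are bounded by

$$CR_{y-1}^{-3}\Big(|\xi_y\zeta_y|+\frac{\zeta_y^2+\xi_y^4}{\sqrt{v_{y-1}}}+|\xi_y|^3+\frac{|\zeta_y|^3}{v_{y-1}^{3/2}}\Big)\le CR_{y-1}^{-3}\,c_y,\qquad c_y:=\beta\xi_y^2+\frac{\zeta_y^2}\beta.$$

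Let $\gamma$ be an independent standard normal variable. Since $v_N=\varepsilon^2$, summation gives

$$\Big|\mathbb P(M_N+\varepsilon\gamma\le z)-\Phi\Big(\frac z{\sqrt{\sigma^2+\varepsilon^2}}\Big)\Big|\le C\,\mathbb E\sum_yc_yR_{y-1}^{-3}.\tag{10}$$

*Step 2: summing the errors.* By (7), $\mathbb E_t\sum_{y>t}c_y\le2\beta R_t^2$. For $j\ge1$, let $\tau_j$ be the first $t$ with $R_t<2^j\varepsilon$. We always have $R_t\ge\varepsilon$. The steps with $2^{j-1}\varepsilon\le R_{y-1}<2^j\varepsilon$ come after $\tau_j$. Their contribution to the expectation in (10) is therefore at most

$$16\,\frac\beta\varepsilon\,2^{-j}\,\mathbb P(\tau_j<\infty).$$

Note that $R_t^2=\varepsilon^2+\mathbb E_t(M_N-z)^2$. Chebyshev's inequality at time $\tau_j$ gives

$$\tfrac34\,\mathbb P(\tau_j<\infty)\le\mathbb P(|M_N-z|\le2^{j+1}\varepsilon)\le2\Delta+\min\{1,2^{j+1}\varepsilon/\sigma\}.$$

Summing over $j$, we see that the left side of (10) is at most

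$$C_2\,\frac\beta\varepsilon\Big(\Delta+\frac\varepsilon\sigma\log\Big(2+\frac\sigma\varepsilon\Big)\Big),\tag{11}$$

uniformly in $z$, with an absolute constant $C_2$.

*Step 3: removing the smoothing.* Put $D(z)=\mathbb P(M_N\le z)-\Phi(z/\sigma)$. The left side of (10) equals $|\mathbb ED(z-\varepsilon\gamma)|$. For any $z_0$, monotonicity of distribution functions gives $D\ge D(z_0)-2\varepsilon/\sigma$ on $[z_0,z_0+4\varepsilon]$. Likewise, $D\le D(z_0)+2\varepsilon/\sigma$ on $[z_0-4\varepsilon,z_0]$.

Choose $z_0$ with $|D(z_0)|$ arbitrarily close to $\Delta$, and take $z=z_0\pm2\varepsilon$ according to the sign of $D(z_0)$. As $\mathbb P(|\gamma|\le2)>0.95$, the supremum of the left side of (10) is at least $0.9\Delta-2\varepsilon/\sigma$. With $C_1=\max\{10,2C_2\}$, comparison with (11) yields

$$\Delta\le C\,\frac\beta\sigma\log\Big(2+\frac\sigma\beta\Big).$$

Since $\sigma\le n\vartheta$, this proves (8).

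*Step 4: the tail bound.* The martingale $Y_t=\beta^2+\mathbb E_tV$ has increments $b_y\zeta_y$. By (7), $\mathbb E_t(Y_N-Y_t)^2\le\beta^2Y_t$. In particular, $\sqrt{Y_t}$ increases by at most $\beta/2$ in one step.

After a stopping time $\tau$, an increase of $\sqrt Y$ by $2\beta$ requires an increase of $Y$ by at least $4\beta\sqrt{Y_\tau}$. By Kolmogorov's maximal inequality, this has conditional probability at most $1/16$. Iteration gives

$$\mathbb P\big(\sqrt{Y_N}\ge\sqrt{Y_0}+\tfrac52\beta j\big)\le16^{-j},\qquad j=1,2,\dots$$

Taking $j=\lceil u\rceil$ shows that $\sqrt V\le\sigma+6\beta u$ with probability at least $1-e^{-u}$.

For each real $s$, the process $\exp(sM_t-\frac12s^2\sum_{y\le t}\xi_y^2)$ is a supermartingale. Hence $\mathbb P(|M_N|>\sqrt{2uv},\,V\le v)\le2e^{-u}$ for every $v>0$. Choosing $v=(\sigma+6\beta u)^2$ proves (9). □

## 5. Limit theorems for designs and a hypothesis test

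**5.1. Criteria on the design.** Inequality (1) is Theorem 2 applied to $\widehat\Theta$. Thus, along any sequence of designs, kernels with $|\Gamma|\le1$ and distributions,

$$\frac{\sigma}{\vartheta(\log n)^{5/2}}\to\infty\quad\Longrightarrow\quad\frac{\widehat\Theta-\Theta}\sigma\to\mathscr N(0,1).\tag{12}$$

Lower bounds on the variance turn this into explicit criteria. None of them involves the intersection numbers of the design.

**Corollary 1.**

(a) *If the design is balanced and $\sigma_1>0$, then*

$$\Delta(\widehat\Theta)\le\frac{C(\log n)^{5/2}}{\sigma_1\sqrt n}.$$

(b) *Let the design be test-complete and equireplicate with $K$ learning sets, and let $\Gamma$ be symmetric in the learning observations. Let $\tau$ be the variance of the conditional error given the learning sample. If $K\le\tau(n-g)/4$, then*

$$\Delta(\widehat\Theta)\le C\,\frac gn\sqrt{\frac K\tau}\,(\log n)^{5/2}.$$

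(c) *Let $W$ be the average of a symmetric kernel $h$ of any order over $K$ blocks, where $|h|\le1$ and $\mathbb V(h)>0$. If each observation lies in at most $r$ blocks, then*

$$\Delta(W)\le\frac{Cr(\log n)^{5/2}}{\sqrt{K\,\mathbb V(h)}}.$$

*Proof.* For (a), inequality (2) gives $\sigma\ge(g+1)\sigma_1/\sqrt n$.

For (c), the load is at most $r/K$. The covariance of two evaluations of $h$ is the variance of the conditional mean given their common observations. It is non-negative, so $\mathbb V(W)\ge\mathbb V(h)/K$.

For (b), the same argument shows that the average of the $K$ conditional errors has variance at least $\tau/K$. Each test average differs from its conditional error by at most $(n-g)^{-1/2}$ in $L^2$. Hence $\sigma\ge\sqrt{\tau/K}-(n-g)^{-1/2}\ge\frac12\sqrt{\tau/K}$. □

For an equireplicate design with blocks of size $g$, we have $K=rn/g$. The bound in (c) is then of order $\sqrt{gr/n}\,(\log n)^{5/2}$ when $\mathbb V(h)$ is bounded away from zero. This is the condition quoted in the introduction.

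**Example 1** (Cross-validation of ensembles). Theorem 2 may be applied to any representation of the estimator. Take an equireplicate test-complete design, such as ordinary cross-validation with equal folds, and squared loss with responses in $[0,1]$. Suppose that the procedure averages predictors with values in $[0,1]$. Suppose also that these are fitted on prescribed subsamples of size $k$ which cover each learning set evenly.

Expanding the square writes each loss as an average of products of two residuals. The resulting local sum has load at most $(2k+1)/n$. Therefore $\Delta(\widehat\Theta)\le Ck(\log n)^{5/2}/(n\sigma)$ for arbitrary base procedures, even when $g=n-1$.

**5.2. A test without a non-degeneracy assumption.** Assume $n\ge2g+2$. Split off two disjoint halves of the sample, each of size $\lfloor n/2\rfloor$. Let $\Lambda$ be half the difference between their leave-$p$-out estimators. Let $\widetilde\Lambda$ be its Monte Carlo version, in which each of the two estimators is replaced by an average over $\lceil\vartheta^{-2}\rceil$ independent uniformly drawn pairs $(S;a)$.

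For a statistic $F$ and a permutation $\rho$, write $F^\rho$ for its value on the relabelled sample. Fix $B\ge1$, draw $3B$ independent uniform permutations, and put

$$\eta_b=\frac{\widehat\Theta^{\rho_b}-\widehat\Theta^{\rho_b'}}{\sqrt2}+\widetilde\Lambda^{\rho_b''},\qquad\widehat\sigma^2=\frac1B\sum_{b=1}^B\eta_b^2.$$

The first part of $\eta_b$ reproduces the variance caused by the design, and the second that of the leave-$p$-out estimator. The use of a fixed number of replicates with a Student quantile follows Lam [16]. Let $t_{B,1-\alpha/2}$ be the quantile of Student's law with $B$ degrees of freedom.

**Theorem 3.** *Fix $B\ge1$ and $0<\alpha<1$. Let $I$ be the interval with centre $\widehat\Theta$ and half-length*

$$t_{B,1-\alpha/2}\,\widehat\sigma+\vartheta(\log n)^3.$$

(a) *We have $\liminf_{n\to\infty}\inf\mathbb P(\Theta\in I)\ge1-\alpha$. The infimum extends over all $g$ with $2g+2\le n$, all designs, all kernels with $|\Gamma|\le1$ and all $P$.*

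(b) *Along any such sequence that satisfies the hypothesis of (12), the ratio $(\widehat\Theta-\Theta)/\widehat\sigma$ converges in law to Student's $t_B$. If $\sigma/(\vartheta\log^3n)\to\infty$, then $\mathbb P(\Theta\in I)\to1-\alpha$.*

Rejecting the equality of two mean errors when $0\notin I$ thus gives a test of uniform asymptotic level $\alpha$. The proof needs one lemma.

**Lemma 8.** *Let $n\ge5$, and let $F,F'$ be finite sums of square-integrable terms, each of which omits at least two observations. Let $\bar F,\bar F'$ be their averages over all relabellings. For a uniform permutation $\rho$,*

$$\mathbb E_\rho\big(\mathrm{Cov}(F^\rho,F')-\mathrm{Cov}(\bar F,\bar F')\big)^2\le\frac{\mathbb V(F)\,\mathbb V(F')}{n-1}.$$

*Proof.* The difference is the matrix coefficient $\langle\rho u,v\rangle$ of the relabelling action on $L^2(P^n)$, with $u=F-\bar F$ and $v=F'-\bar F'$. These vectors have no component in the trivial representation. They have none in the sign representation either, because each term is fixed by a transposition.

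For $n\ge5$, every other irreducible representation $\chi$ of the symmetric group has dimension $d_\chi\ge n-1$. Let $u_\chi,v_\chi$ be the isotypic components. Schur's orthogonality relations give

$$\mathbb E_\rho|\langle\rho u,v\rangle|^2\le\sum_\chi\frac{\|u_\chi\|^2\|v_\chi\|^2}{d_\chi}\le\frac{\|u\|^2\|v\|^2}{n-1}.\qquad\square$$

*Proof of Theorem 3.* We begin with (b). Here $\vartheta=o(\sigma)$. Since $\mathbb E(\widetilde\Lambda-\Lambda)^2\le\vartheta^2$, we may replace $\widetilde\Lambda$ by $\Lambda$. By (2),

$$\mathbb V(\Lambda)=\tfrac12\mathbb V(\widehat\Theta_{\star,\lfloor n/2\rfloor})=\mathbb V(\widehat\Theta_{\star,n})+O(\vartheta^2)=O(\sigma^2).$$

The averages of $\widehat\Theta$ and $\Lambda$ over all relabellings are $\widehat\Theta_{\star,n}$ and $0$, respectively.

Condition on the permutations. By Lemma 8, two independently relabelled copies of $\widehat\Theta$ have covariance $\mathbb V(\widehat\Theta_{\star,n})+o_{\mathbb P}(\sigma^2)$. The same holds for $\widehat\Theta$ and one such copy. A relabelled copy of $\Lambda$ has covariance $o_{\mathbb P}(\sigma^2)$ with each of the other statistics. So the conditional variance of $\eta_b$ is

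$$\sigma^2-\mathbb V(\widehat\Theta_{\star,n})+\mathbb V(\Lambda)+o_{\mathbb P}(\sigma^2)=\sigma^2(1+o_{\mathbb P}(1)).$$

In the covariances between $\widehat\Theta,\eta_1,\dots,\eta_B$, the terms $\mathbb V(\widehat\Theta_{\star,n})$ cancel. Hence the conditional covariance matrix of the centred vector $\sigma^{-1}(\widehat\Theta-\Theta,\eta_1,\dots,\eta_B)$ tends to the identity in probability.

Given the permutations, each fixed linear combination of this vector is, up to an additive constant, a local sum with load $O(\vartheta/\sigma)$. By Theorem 2 and the Cramér–Wold device, the vector converges to a standard normal vector. This proves (b).

For (a), it suffices to consider subsequences along which $\sigma/(\vartheta\log^{5/2}n)$ either tends to infinity or stays bounded. In the first case, the Student limit in (b) gives the claim. In the second, Chebyshev's inequality shows that $\mathbb P(|\widehat\Theta-\Theta|>\vartheta\log^3n)\to0$. □

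## 6. Sharpness

**6.1. The threshold.** Up to the logarithmic factor, condition (12) cannot be weakened for any sequence of balanced designs with $g=o(n)$.

**Proposition 1.** *Let $c>0$, and consider any sequence of balanced designs with $g=o(n)$. There are a classification rule and distributions $P_n$ such that, under the misclassification loss,*

$$\liminf_{n\to\infty}\frac\sigma\vartheta\ge\sqrt c\qquad\text{and}\qquad\liminf_{n\to\infty}\Delta(\widehat\Theta)\ge\tfrac12e^{-c}.$$

*Proof.* Let the label be $1$ with probability $p=c/n$, and $0$ otherwise. Let the rule predict $1$ exactly when its learning set contains a label $1$.

Changing the label of one learning observation from $0$ to $1$ raises the conditional mean of the loss by $(1-p)^{g-1}(1-2p)$. For the test observation, the increase is $2(1-p)^g-1$. Both tend to one. Each observation occurs in the fraction $\vartheta$ of the pairs, so

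$$\sigma^2\ge\sum_i\mathbb V\big(\mathbb E[\widehat\Theta\mid Z_i]\big)=(1+o(1))\,np\,\vartheta^2=(c+o(1))\,\vartheta^2.$$

On the other hand, $\widehat\Theta=0$ when all labels vanish, and this event has probability tending to $e^{-c}$. An atom of mass $q$ forces $\Delta\ge q/2$. □

**6.2. The rate and the replication number.**

**Example 2.** Let the design consist of $K\ge4$ mutually disjoint pairs $(S;a)$, so that $\vartheta=1/K$. Let the rule always predict $0$. Under the misclassification loss, $K\widehat\Theta$ is binomial, and its parameter can be chosen to give any $\sigma$ between $\vartheta$ and $\sqrt\vartheta/2$.

By Chebyshev's inequality, at most $5\sigma/\vartheta$ lattice points carry three quarters of the probability. Therefore $\Delta(\widehat\Theta)\ge3\vartheta/(40\sigma)$. So (1) is optimal up to its logarithm throughout this range, for every $g$.

**Example 3.** Let $g$ be even, and divide $n=mg/2$ fair signs into $m$ groups of equal size. Take as blocks all unions of two groups, and let $h$ be the product of the signs in a block. Then $K=\binom m2$, $r=m-1$ and $\mathbb V(h)=1$.

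If $s_j$ is the product over the $j$-th group, the average of $h$ equals

$$\frac{(\sum_js_j)^2-m}{m(m-1)}.$$

As $m\to\infty$, its standardization converges to $(\gamma^2-1)/\sqrt2$, with $\gamma$ standard normal. Here $r^2/K\to2$ and $gr/n\to2$. Hence the criterion of Corollary 1(c) is also optimal up to logarithms.

It remains open whether $\sigma/\vartheta\to\infty$ alone implies asymptotic normality.
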